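# On Backup Forest Design: Approximation Below the Primal-Dual Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu, Anshelevich and Chiang showed that a single-level fat tree can be protected optimally in polynomial time, while the multi-level problem is NP-complete. We study a broad class of such problems, which we call Backup Forest: buy a cheapest set of edges so that the terminals of every component form a "safe" set. The safe sets are given by a membership oracle. They are closed under union and obey one further condition, which holds whenever the unsafe sets are uncrossable. The class contains Steiner Forest, backup with arbitrary quorums, and the fat tree problem of any depth when new links can bypass terminals. The primal-dual method gives ratio 2 for these examples. We give a deterministic polynomial-time $(2-\delta)$-approximation for the entire class, where $\delta>0$ is a very small absolute constant. It combines an indirect approach, which reduces to Steiner Forest, with a direct approach, in which protected terminals advertise themselves to their surroundings at no extra charge. For single-level quorum rules with Steiner nodes, we obtain the ratio $1+\ln 2+\varepsilon$.**

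## I. Introduction

### A. Motivation

A terminal in a tree-shaped access network survives the loss of its upstream link by handing its traffic to another terminal. Capacities grow towards the root, so the helper must be at the same level or higher. Xu, Anshelevich and Chiang [1] asked for the cheapest set of new links that gives every terminal such a helper. For one level this is Terminal Backup, which is polynomial-time solvable [1], [2]. For many levels they proved NP-completeness and gave no algorithm.

When new links can bypass terminals, the multi-level problem is a constrained forest problem, and the primal-dual method [3]–[5] approximates it within 2. The same holds when each terminal needs several helpers, or when each backup group must reach a quorum. For Steiner Forest, the best-known problem of this kind, the factor 2 stood for three decades before it was beaten [6], [7].

Those improvements use the fact that each terminal has a prescribed partner. In a backup problem the algorithm chooses the partners. It may choose wrongly and strand the terminals that the optimum would have paired with them. Moreover, a group that is already protected may still be needed as a helper by others.

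We show that the factor 2 can be beaten despite both difficulties. The proof uses only two properties of the protection rule:

1. Merging protected groups leaves them protected.
2. A group never needs help from two groups that are each already protected.

TABLE I
Approximation Ratios (Earlier Ratios Are the Best Known to Us)

| Problem | Earlier | This paper |
|---|---|---|
| Terminal Backup | exact [1], [2] | |
| Quorum Backup without Steiner nodes | 3/2 [8], [9] | |
| Steiner Forest | below 2 [6], [7] | used as a subroutine |
| Quorum Backup with Steiner nodes | 2 [5] | $\mathbf{1+\ln 2+\varepsilon}$ |
| Fat tree of any depth, with bypass | 2 [5] | $\mathbf{2-\delta}$ |
| Any uncrossable rule with union-closed safe sets | 2 [5] | $\mathbf{2-\delta}$ |

The result $2-\delta$ is qualitative. Our $\delta$ is minute, and the exponent of the running time is a huge constant.

### B. Overview and Organization

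Let OPT be the optimal cost, and let $D$ be the sum of the diameters of the trees in an optimal forest.

- We extend moat growing with *signals*, by which protected moats offer themselves as helpers. The usual cost bound is unchanged.
- When $D$ is a small fraction of OPT, we reduce the problem to Steiner Forest with little loss.
- When $D$ is at least a constant fraction of OPT, we beat 2 directly by buying small protected groups instead of growing their moats. Signals compensate the terminals stranded by wrong choices.
- For single-level quorums, we give a separate greedy algorithm with ratio $1+\ln2+\varepsilon$.

Sec. II reviews earlier work, and Sec. III defines the problem and the moat process. The indirect and direct approaches occupy Secs. IV and V. Sec. VI treats quorums, and Sec. VII concludes. The Appendix verifies the examples.

## II. Related Work

**Terminal Backup**

Anshelevich and Karagiozova [2] solved Terminal Backup through simplex matching. Versions requiring several disjoint paths per terminal are studied in [10]–[12]. In those versions every terminal is an acceptable helper.

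**Constrained Forests**

Moat growing is due to Agrawal, Klein and Ravi [3] and Goemans and Williamson [4]. It was extended to uncrossable families in [5]. Our Lemma 2 extends their degree count and is written in the local-ratio style of [13]. Couëtoux [8] and Davis and Williamson [9] reach 3/2 for quorum-type rules without Steiner nodes, by favoring edges that complete components.

**Steiner Forest**

Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [6] gave a deterministic polynomial-time algorithm with a constant ratio $\alpha<2$. We use this statement as a black box. Gupta and Traub [7] simplified it and obtained 1.994; see [14] for recent LP-based work.

The bundles of Sec. V are inspired by the autarkic pairs of [6], [7]. Stretching the activity times of an earlier run, as in Sec. IV, comes from [15]. Accounting for the widths of components appears in [16].

**Steiner Trees and Priorities**

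Sec. VI uses Zelikovsky's relative greedy method [17] and the Borchers–Du theorem [18]. Without bypass, the fat tree problem resembles Priority Steiner Tree [19], and we make no claim about that case.

## III. The Backup Forest Problem

### A. Formulation

We are given an undirected graph $G$ with $n$ nodes and nonnegative integer edge costs, and a set $R$ of $k$ terminals. An oracle tells whether a subset of $R$ is *safe*. We assume:

- **(S1)** The empty set is safe, and the union of any two safe sets is safe.
- **(S2)** If $A$ and $A'$ are safe, $X$ is disjoint from $A\cup A'$, and $X\cup A\cup A'$ is safe, then $X\cup A$ or $X\cup A'$ is safe.

An edge set is *feasible* if the terminals of each of its components, including isolated nodes, form a safe set. *Backup Forest* asks for a cheapest feasible edge set, and we assume that one exists. Condition (S2) cannot simply be dropped: Group Steiner Tree satisfies (S1) and has polylogarithmic hardness of approximation [20].

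The unsafe sets are *uncrossable* if, for all unsafe $X,Y$, either $X\cap Y$ and $X\cup Y$ are both unsafe, or $X\setminus Y$ and $Y\setminus X$ are both unsafe.

In a *ranked quorum rule*, every terminal has a level. Each level has an upward-closed family of nonempty sets of its terminals, called quorums. A nonempty set is safe if its terminals of the highest level present form a quorum. *Quorum Backup* is the case of one level.

In the *Survivable Multi-Level Fat Tree* problem [1], a rooted tree $T$ on $R$ already exists, and higher levels are closer to the root. We must buy an edge set $F$ so that each non-root terminal $v$ has a path to the root in $F\cup T$. This path must avoid the edges of the $T$-path from $v$ to the root, and all terminals of lower level than $v$.

The instance has *bypass* if every terminal is a leaf of $G$. For example, each terminal may be attached at zero cost to a Steiner node at its own site. The NP-completeness proof in [1] uses this device.

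***Theorem** 1:* Conditions (S1) and (S2) hold for

(a) every family satisfying (S1) whose unsafe sets are uncrossable;

(b) the unions of classes of a partition of $R$, that is, Steiner Forest;

(c) every ranked quorum rule.

The Survivable Multi-Level Fat Tree problem with bypass is a case of (c).

*Proof:* See the Appendix. ■

Our main result is the following.

***Theorem** 2:* There is an absolute constant $\delta>0$ such that Backup Forest, under (S1) and (S2), has a deterministic $(2-\delta)$-approximation using polynomial time and polynomially many oracle calls.

### B. Reduction to Unit Edges

Instances with bounded $n$ are solved by enumeration, so let $n$ be large. If the zero-cost edges are feasible, return them.

Otherwise guess the largest edge cost $c^*$ of an optimal forest, and delete all dearer edges. Replace each edge $e$ by a path of $n^3(\lfloor n^2c_e/c^*\rfloor+1)$ unit edges. This length exceeds $n^5c_e/c^*$ by at most $n^3$. An optimal forest has fewer than $n$ edges and costs at least $c^*$, so the ratio loses a factor of at most $1+1/n$.

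Through Sec. V we work in this graph, which has $N=\mathrm{poly}(n)$ unit edges. Fix an optimal forest $F^*$ in it, with OPT edges. The letter $K$ ranges over the trees of $F^*$ that have an edge. Their leaves are terminals, so each has $|K|\ge n^3$ edges. Put $D=\sum_K\operatorname{diam}K$.

### C. Moats with Signals

A *state* is a partition of the nodes into connected sets called *moats*, with a *label* $\lambda(S)\subseteq R$ for each moat $S$. Initially the moats are single nodes and $\lambda(S)=S\cap R$. Shrinking the moats gives the *moat graph*. A moat, or a collection of moats, is safe if the union of its labels is safe.

A *run* is a sequence of the following operations that ends with all moats safe.

- **Step.** Step $t$ leads from time $t$ to time $t+1$. Choose a set of *growing* moats that includes every unsafe moat. All other moats simultaneously send a *signal*, adding their label to the label of each adjacent moat. Then every growing moat merges with all adjacent moats, and the labels of merged moats are united. The step is *plain* if only the unsafe moats grow.
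- **Purchase.** Choose a safe collection of moats and buy edges that connect it in the moat graph. Every moat of the collection receives the union of their labels. A purchase takes no time and merges no moats.

A terminal is *served* if it belongs to a safe subset of the label of its own moat. Otherwise it is *waiting*. Labels only grow, so served terminals stay served.

***Lemma** 1:* A waiting terminal occurs only in the label of its own moat. Every label becomes safe when its waiting terminals are removed. A moat is unsafe exactly when it contains a waiting terminal.

*Proof:* We show by induction that $\lambda(S)$ is the union of $S\cap R$ and some safe sets of served terminals.

Given this, every safe $A\subseteq\lambda(S)$ consists of served terminals: those in $S$ by definition, and the others by hypothesis. Hence signals preserve the property. Merges clearly do. After a purchase, every terminal of the distributed set is served, because it was served already or lies in a receiving moat.

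The served terminals of $\lambda(S)$ therefore form a union of safe sets. All three statements follow. ■

In particular, the number of unsafe moats never increases.

For an edge set $B$, consider the moat graph at time $t$ with only the edges of $B$. Let $g_t(B)$ be the number of its components that contain a growing moat. Thus $g_t(\emptyset)$ is the number of growing moats.

***Lemma** 2:* Given a run whose purchases buy $p$ edges in total, and an edge set $B$, one can find in polynomial time a set $F$ such that $B\cup F$ is feasible and
$$|F|\le p+2\sum_t g_t(B).$$

*Proof:* Say that $F$ *completes* a state if every component of the moat graph with edge set $B\cup F$ is safe. The empty set completes the last state. We work backwards to the first state.

To undo a purchase, add its edges to $F$. They put the moats that shared their labels into one component, so (S1) shows that the earlier state is completed.

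To undo step $t$, build a graph $H$ as follows.

- Its nodes are the components of the time-$t$ moat graph with edge set $B$, each labelled by the union of its labels. A node is *growing* if it contains a growing moat.
- Its edges are those of $F$ and all edges leaving growing moats.
- For each signal sent from $Z$ to $S$ over an edge $e$, a new leaf labelled $\lambda(Z)$ is attached by a copy of $e$ to the node containing $S$.

All components of $H$ are safe. Delete edges as long as this remains true. A forest remains.

No tree of this forest has two non-growing leaves. Suppose that $A,A'$ are the labels of two such leaves. Let $X$ be the set of waiting terminals of the tree, and let $A_0$ be the set of served terminals in the labels of its other nodes. By Lemma 1, $A\cup A_0$ and $A'\cup A_0$ are safe and disjoint from $X$. By (S2), the tree stays safe without one of the two leaves. That leaf is itself safe, so its edge could have been deleted.

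Consider a tree with at least one edge, $g$ growing nodes and $z\le1$ non-growing leaves. The degrees of its growing nodes sum to at most $2g-2+z$. Each of its edges outside $F$ meets a growing node or is one of at most $z$ signal copies. It therefore has at most $2g-2+2z\le2g$ new edges.

Finally, replace each surviving copy by the real edge $e$. This joins the tree to the tree containing $Z$, which supplies $\lambda(Z)$. By (S1) the resulting edge set completes the state at time $t$. It has at most $2g_t(B)$ new edges. ■

We also use a counting fact. In every run below, each growing moat after the first step contains a moat that grew in the preceding step. There are at most $k$ growing moats initially. Hence:

**(M)** At most $2k$ pairs (growing moat, step) involve a merge with another growing moat.

## IV. Indirect Approach: Transformed into Steiner Forest

### A. The Algorithm

Let $C$ be a positive integer, and let $\alpha$ be the ratio of the Steiner Forest subroutine.

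> **Algorithm 1:** Indirect_Backup_Forest
>
> 1. Make the *plain run*, which uses only plain steps. Let $t_v$ be the first time the moat of terminal $v$ is safe.
> 2. Starting again from single nodes, make the *stretched run*. In its step $t$, a moat grows exactly when it contains a terminal $v$ with $Ct_v>t$.
> 3. For each terminal $v$, let $T_v$ be the first time its moat in the stretched run does not grow. Put $u$ and $v$ in one *class* if $T_u=T_v$ and they share a moat at that time.
> 4. Compute an $\alpha$-approximate Steiner forest $B$ that connects each class.
> 5. Apply Lemma 2 to the plain run and $B$. Return $B\cup F$.

### B. Theoretical Properties

***Theorem** 3:* Algorithm 1 returns a feasible solution of cost at most
$$\alpha(\mathrm{OPT}+2CD)+\frac{2(\mathrm{OPT}+2k)}{C}+2D.$$

*Proof:* Write $g_t$ for the counts of the plain run and $g'_t$ for those of the stretched run.

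Suppose that $w$ is waiting at time $t$ of the plain run, and let $K$ be its optimal tree. The moat of $w$ has always grown, so it contains all nodes within distance $t$ of $w$. It does not contain $K$, whose terminal set is safe. Thus $\operatorname{diam}K>t$.

Every growing plain moat at time $t$ contains a waiting terminal $w$, and $t_w>t$. By induction, each plain moat lies inside a stretched moat of the same time.

Now take a growing stretched moat at time $t$, and put $t'=\lfloor t/C\rfloor$. It contains a terminal $v$ with $t_v>t'$, and hence the unsafe plain moat of $v$ at time $t'$. It therefore meets a tree with diameter greater than $t'$. So $g'_t(F^*)$ is at most the number of such trees, and
$$\sum_t g'_t(F^*)\le CD. \tag{1}$$

The terminals of a non-growing stretched moat form a union of classes. Thus the stretched run is a valid run for the Steiner Forest rule defined by the classes. By Lemma 2, applied with $F^*$, and by (1), that instance has a solution of cost at most $\mathrm{OPT}+2CD$. Hence $|B|\le\alpha(\mathrm{OPT}+2CD)$.

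A growing stretched moat with no edge of $F^*$ leaving it contributes one to $g'_t(F^*)$. Charge every other growing moat to an edge of $F^*$ leaving it. That edge lies inside a moat after the step, so it is charged twice only when two growing moats merge. By (M) and (1),
$$\sum_t g'_t(\emptyset)\le \mathrm{OPT}+2k+CD.$$

A class has a growing moat at every time before its common value $T_v$. Different classes cannot share such a moat, since they would then stop together. So the sum of these values over the classes is at most $\mathrm{OPT}+2k+CD$.

Finally, $B$ connects each class, so $g_t(B)$ is at most the number of classes containing a terminal with $t_v>t$. Since $T_v\ge Ct_v$,
$$\sum_t g_t(B)\le(\mathrm{OPT}+2k+CD)/C.$$
Lemma 2 gives the stated bound. ■

## V. Direct Approach: Buying Instead of Growing

This section handles the complementary case.

***Theorem** 4:* For every constant $\gamma\in\{1/2,1/4,\dots\}$ there are a constant $\beta>0$ and a deterministic polynomial-time algorithm with the following guarantee for large $n$. It returns a feasible solution, whose cost is at most $(2-\beta)\mathrm{OPT}+4k$ whenever $D\ge2\gamma\,\mathrm{OPT}$.

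We use the constants
$$\rho=\log_2(32/\gamma),\qquad J=256\rho/\gamma^2,\qquad m=16^{J+1}/\gamma.$$

### A. Tracking the Optimal Forest

The following bookkeeping is used only in the analysis.

For each optimal tree $K$ we maintain a subtree $K_t$, starting from $K_0=K$. An edge of $K_t$ is *open* if its ends lie in different moats at time $t$. Removing the open edges splits $K_t$ into *blocks*. The blocks and open edges form a tree, and a *leaf edge* is the open edge of a leaf block.

To obtain $K_{t+1}$, delete every leaf block together with its leaf edge. If there are exactly two blocks, delete only one. If there is one block, delete nothing.

An edge *closes* in the step in which it ceases to be open. Let $h_K$ be the first time $K$ has no open edge. Then $h_K\le|K|$. The number of leaf blocks never increases.

For a terminal $v$ of $K$, let $p_t(v)$ be the node of $K_t$ nearest to $v$ in $K$. Then $v$ belongs to the label of the moat of $p_t(v)$. Indeed, when a leaf block is deleted, the label of its moat crosses the leaf edge by a signal or a merge.

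If $v$ is waiting, Lemma 1 puts $p_t(v)$ in the moat of $v$. Moreover $K_t$ is not a single block, since otherwise this moat's label would contain all terminals of $K$ and serve $v$. We have shown:

**(O)** If $v$ is waiting, the block of $p_t(v)$ lies in the moat of $v$ and has an open edge.

In each step, every growing moat that does not merge with another growing moat *pays for* one edge of $F^*$ leaving it. In a plain step it chooses an open edge given by (O). Payments in the other steps are specified in Sec. V-B.

A paid edge lies inside a moat afterwards, and a paying moat is not adjacent to another growing moat. So no edge is paid for twice. An edge of $F^*$ that is never paid for is *free*. If there are $f$ free edges, (M) gives
$$\sum_t g_t(\emptyset)\le \mathrm{OPT}-f+2k. \tag{2}$$

***Lemma** 3:* In each step, the number of non-leaf edges of $K$ that close is at most twice the number of free edges of $K$ that close.

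*Proof:* Suppose that a paid non-leaf edge closes. Its ends enter one moat in this step, so it is paid for in this step, say by $S$. Its end in $S$ lies in a non-leaf block, which has a second open edge. That edge also closes now, and no moat can pay for it. Different payers give different free edges, because payers are not adjacent. ■

A path of $K$ contains at most two leaf edges at any time. Lemma 3 therefore gives
$$\operatorname{diam}K\le 2h_K+2\cdot\#\{\text{free edges of }K\}. \tag{3}$$
Similarly, if $K_s$ has $q$ leaf blocks, its number of open edges is at most
$$q(h_K-s)+2\cdot\#\{\text{free edges of }K\text{ closing in step }s\text{ or later}\}. \tag{4}$$

### B. Exchanges

Fix a state at time $s$ and an integer $r\ge1$. Simulate $r$ plain steps from this state.

A *token* is a moat that is unsafe at time $s$. A token $a$ is *lonely* if the simulated moat containing it at time $s+r$ is unsafe and contains no other token.

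Let $\mathrm{Ball}(a,t)$ be the ball of radius $t$ around $a$ in the moat graph of time $s$. Every moat formed by a merge in the simulation contains a token. So for $0\le t\le r$, the moat of a lonely token $a$ at time $s+t$ is exactly $\mathrm{Ball}(a,t)$. The balls of different lonely tokens are disjoint.

A *bundle* is a set of $q$ lonely tokens, $1\le q\le m$, with the following property. Possibly together with one safe moat, the set is safe and can be connected by at most $\frac32qr$ edges of the moat graph. Since $m$ is constant, all bundles can be listed in polynomial time, using the Steiner tree algorithm of [21].

The *exchange* $(s,r)$ chooses a maximal family of disjoint bundles and purchases each of them at time $s$. Let $P$ be the number of tokens in the family, so that at most $\frac32rP$ edges are bought.

The exchange then makes $r$ steps. The growing moats are those of the simulation, except for the balls of the purchased tokens. Each makes the same payment as in the simulation.

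All payments concern edges that are open at the start of the plain step or exchange in question. So an edge that has closed unpaid by the end of that step or exchange is free.

***Lemma** 4:* The steps of an exchange are valid. If $\sigma$ free edges close in the simulation, at least $rP-2\sigma$ free edges close in the exchange.

*Proof:* We first claim that the following hold at time $s+t$.

- Outside the radius-$t$ balls of the purchased tokens, the moats are those of the simulation, with labels at least as large.
- Inside these balls, the moats are those of time $s$, and none contains a waiting terminal.

This follows by induction on $t$. The other growing moats never reach the balls, so their merges are unchanged. A simulated signal received outside the radius-$(t+1)$ balls comes from outside the radius-$t$ balls, so it is sent in the exchange too, with at least the same label. Inside a ball the only token was purchased.

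Consequently every unsafe moat grows, and the steps are valid.

Fix a purchased token $a$. Let $\varphi$ be the number of free edges that close in the simulation and have both ends in $\mathrm{Ball}(a,r)$. We find at least $r-2\varphi$ edges in this ball that close unpaid in the exchange. Summing over the disjoint balls then proves the lemma. We may assume $r>2\varphi$.

Since $a$ is lonely, no other moat pays for an edge with an end in this ball.

Call $t\in\{0,\dots,r-1\}$ *good* if exactly one open edge $e_t$ leaves $\mathrm{Ball}(a,t)$ at time $s+t$ of the simulation. By (O), at least one always does. Each value that is not good yields a different free edge in the ball. Hence there is a good $t$ with
$$r-2\varphi-1\le t\le r-\varphi-1.$$

Let $v$ be a terminal of $a$ that waits throughout the simulation, and let $K$ be its tree. By (O), the block of $p_{s+t}(v)$ is a leaf block with leaf edge $e_t$.

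Let $U$ be the set of edges that are open at time $s$ and lie on $v$'s side of $e_t$ in $K$. All of them close before step $s+t$ of the simulation. In the moat graph of time $s$, they form a connected subgraph that contains $a$ and the inner end of $e_t$. Thus $|U|\ge t$.

This subgraph stays inside $\mathrm{Ball}(a,r)$. Otherwise it has an edge between radii $i$ and $i+1$ for each $i=t,\dots,r-1$. The moat of $a$ could pay for such an edge only in step $s+i$, when it is no longer open. This would give $r-t>\varphi$ free edges in the ball.

It follows that $|U|\le t+\varphi\le r-1$. Now $U\cup\{e_t\}$ is a pendant branch of the tree of blocks at time $s$. In the exchange, as long as one of its edges is open, one of them is a leaf edge and closes. So all its edges close within $r$ steps. There are at least $t+1\ge r-2\varphi$ of them, and none is paid for. ■

Lemma 4 does not require the bundles to agree with the optimal trees. This is the purpose of signals: they carry the label of a purchased token along its optimal branch in place of growth.

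### C. The Algorithm

For each power of two $M$ with $n^3\le M\le2N$, *phase $M$* is the time interval from $\tau=\gamma M/16$ to $M$.

> **Algorithm 2:** Direct_Backup_Forest
>
> 1. For every selection of pairwise disjoint phases, make a run of $2N$ steps as follows.
>    - At the start of a selected phase, simulate the phase with plain steps. Evaluate the exchange $(s,r)$ for all $\tau\le s<s+r\le M$, and choose one with the largest value of $rP$.
>    - Perform that exchange at its time $s$. All other steps are plain.
> 2. Apply Lemma 2 with $B=\emptyset$ to each run.
> 3. Return the cheapest solution found.

There are $O(\log n)$ phases, so there are polynomially many selections. Every run ends with all moats safe, by (O) and $h_K\le N$.

*Proof of Theorem 4:* Call $K$ *long* if $\operatorname{diam}K\ge\gamma|K|$. Since $D\ge2\gamma\,\mathrm{OPT}$, the long trees have at least $\gamma\,\mathrm{OPT}$ edges.

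Assign a long tree to phase $M$ if $M/2<|K|\le M$. Phases with the same value of $\log_2M$ modulo $\rho$ are disjoint. Keep only one residue class, chosen so that its long trees have
$$W\ge\gamma\,\mathrm{OPT}/\rho \tag{5}$$
edges in total.

*1) Selecting the phases.* Go through these phases in time order. At the start of phase $M$, let $\sigma$ be the number of free edges that close in its simulation. Let $rP$ be the value of its best exchange. Select the phase exactly when $\sigma<rP/20$.

Let $f_M$ be the number of free edges that close during the phase in the resulting run. If the phase is not selected, $f_M=\sigma$. If it is selected, Lemma 4 gives $f_M\ge0.9\,rP$. In both cases
$$f_M\ge\max\{\sigma,\ rP/20\}, \tag{6}$$
and the phase buys at most $\frac53f_M$ edges.

By Lemma 2 and (2), this run yields a solution of cost at most
$$\tfrac53f+2(\mathrm{OPT}-f+2k)=2\,\mathrm{OPT}+4k-f/3. \tag{7}$$
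It remains to show that $f$ is a constant fraction of OPT.

*2) Classifying the trees of a phase.* Fix a phase. Here $h_K$ refers to the run up to time $\tau$, followed by the simulation. Put $r_i=\tau/16^i$ for $1\le i\le J$, so that $r_J=M/m$. For large $n$, these are integer multiples of 16.

Let $\sigma_K$ count the free edges that close in the simulation and either belong to $K$, or leave a moat that pays for an edge of $K$ in the same step. Each edge counts for at most two trees, so $\sum_K\sigma_K\le2\sigma$.

Let $a_M$ be the number of unsafe moats at time $\tau$. The *core* of a simulated moat is the set of its terminals that were waiting at time $\tau$. The nonempty cores form a laminar family of at most $2a_M$ sets.

The times at which a given set is the core of an unsafe moat form an interval. The core *expires* at the first time after this interval. A tree $K$ *owns* the core if, at some time in the interval, all its waiting terminals belong to $K$. These waiting sets are nonempty and nested, so a core has at most one owner.

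Index $i$ is *spoiled* for $K$ if a core owned by $K$ expires in
$$I_i=\left(h_K-\tfrac54r_i,\ h_K-\tfrac18r_i\right].$$
For a fixed $K$, these intervals are disjoint.

Give each long tree of the phase the first of the following types that applies.

1. At least $\tau$ free edges of $K$ closed before the phase.
2. $\sigma_K>r_J/16$.
3. All $J$ indices are spoiled for $K$.
4. None of the above.

Let $n_1,\dots,n_4$ count the types. Then
$$Mn_2\le32m\sigma,\qquad n_3\le2a_M/J. \tag{8}$$

*3) Trees of type 4 provide bundles.* Let $K$ have type 4. It has fewer than $2\tau$ free edges, and $\operatorname{diam}K>\gamma M/2=8\tau$. By (3), $h_K>2\tau$.

Take an unspoiled index $i$. There are $r_i/8$ integers $s$ with
$$h_K-\tfrac54r_i\le s<h_K-\tfrac98r_i.$$
All satisfy $\tau\le s<s+r_i\le M$. For at least $r_J/16$ of them, step $s$ contributes nothing to $\sigma_K$. Fix such an $s$.

The tree $K_s$ has at least two open edges, since $h_K>s+1$. Each of its leaf edges is paid for in step $s$, by a moat that has no other open edge leaving it. That moat must contain the leaf block. By (O), all its waiting terminals belong to $K$.

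Thus the $q$ leaf blocks lie in $q$ distinct tokens, whose cores are owned by $K$. Every non-leaf block lies in a safe moat, since otherwise one of its open edges would close free.

None of these cores expires in $(s,s+r_i]\subseteq I_i$, so the $q$ tokens are lonely. Each pays for $r_i$ edges of $K$. Hence $q\le M/r_J=m$.

The labels of all moats meeting $K_s$ together contain the terminals of $K$, and no other waiting terminal. By Lemma 1 and (S1), their union is safe.

Let $X$ and $A_0$ be the waiting and the served terminals in the labels of the $q$ tokens. Apply (S2) repeatedly to $X$ and the safe sets $A_0\cup\lambda(Z)$, where $Z$ ranges over the safe moats meeting $K_s$. This shows that the tokens are safe together with at most one such moat.

The open edges of $K_s$ connect all these moats. By (4), their number is at most $\frac54qr_i+r_J/8\le\frac32qr_i$. So the $q$ tokens form a bundle for the exchange $(s,r_i)$.

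Each tree of type 4 thus provides a bundle for at least $r_J/16$ of the at most $MJ$ pairs $(s,i)$. For a fixed pair, bundles from different trees are disjoint. Some pair therefore has at least $n_4r_J/(16MJ)$ disjoint bundles.

A maximal disjoint family contains a token from each of them. So the best exchange has $rP\ge n_4r_J^2/(16MJ)$, that is,
$$Mn_4\le16Jm^2\,rP. \tag{9}$$

*4) Summing over the phases.* Every tree belongs to at most one phase, so $\sum Mn_1\le(16/\gamma)f\le mf$. By (6), (8) and (9),
$$\sum Mn_2\le32mf,\qquad \sum Mn_4\le320Jm^2f.$$

At least $a_M$ moats grow in each step from $\tau/2$ to $\tau-1$. These ranges are disjoint for different phases. By (2),
$$\sum Ma_M\le\frac{32}{\gamma}(\mathrm{OPT}+2k)\le\frac{64}{\gamma}\mathrm{OPT}.$$
Hence $\sum Mn_3\le128\,\mathrm{OPT}/(\gamma J)=\gamma\,\mathrm{OPT}/(2\rho)$. Altogether,
$$W\le353Jm^2f+\gamma\,\mathrm{OPT}/(2\rho).$$

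With (5), this gives $f\ge\gamma\,\mathrm{OPT}/(706\rho Jm^2)$. Now (7) proves the theorem with $\beta=\gamma/(2118\rho Jm^2)$. ■

### D. Combining the Two Approaches

*Proof of Theorem 2:* Use the Steiner Forest algorithm of [6], with ratio $\alpha=2-\eta$. Put $C=\lceil8/\eta\rceil$. Choose $\gamma\in\{1/2,1/4,\dots\}$ with $2\gamma(4C+2)\le\eta/4$. Run both algorithms and keep the cheaper solution.

If $D<2\gamma\,\mathrm{OPT}$, Theorem 3 bounds the cost by $(2-\eta/2)\mathrm{OPT}+4k$. Otherwise Theorem 4 bounds it by $(2-\beta)\mathrm{OPT}+4k$.

We have $\mathrm{OPT}\ge n^3$ and $k\le n$, and Sec. III-B loses a factor of $1+1/n$. For large $n$ the ratio is therefore at most $2-\delta$, where $\delta=\frac12\min\{\eta/2,\beta\}$. ■

## VI. A Sharper Ratio for Single-Level Quorums

In Quorum Backup, every superset of a nonempty safe set is safe. This allows a much better ratio. We return to the original costs $c$, and treat each component of $G$ separately.

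***Theorem** 5:* For every fixed $\varepsilon>0$, Quorum Backup with Steiner nodes and a quorum oracle has a deterministic polynomial-time $(1+\ln2+\varepsilon)$-approximation.

*Proof:* Let $d$ denote shortest-path distance. Let $\mathcal B$ be a collection of terminal sets, each bought as a minimum Steiner tree.

A *$\theta$-cluster* is a component of the hypergraph on $R$ formed by $\mathcal B$ and all pairs at distance at most $\theta$. Let $u_{\mathcal B}(\theta)$ be the number of unsafe $\theta$-clusters, and put
$$\Phi(\mathcal B)=\int_0^\infty u_{\mathcal B}(\theta)\,d\theta.$$
This is computable in polynomial time.

*1) Completion costs at most $\Phi(\mathcal B)$.* Start from the components of $\mathcal B$ on $R$. Repeatedly join, by a shortest path, a closest pair of terminals in different components, at least one of which is unsafe.

The lengths are nondecreasing, and each join reduces the number of unsafe components. When the length first exceeds $\theta$, every unsafe component is a $\theta$-cluster. So at most $u_{\mathcal B}(\theta)$ joins are longer than $\theta$. Integration proves the claim.

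*2) Initially $\Phi\le2\,\mathrm{OPT}$.* Each optimal tree $K$ gives a directed tour of its terminals, of length at most $2c(K)$. An unsafe cluster splits the terminals of some optimal tree. So a hop longer than $\theta$ leaves it. Integration again proves the claim.

*3) Good moves exist.* A *move* adds to $\mathcal B$ at most $\lceil2/\varepsilon\rceil$ sets, each of at most $2^{\lceil1/\varepsilon\rceil}$ terminals. Its cost is the sum of their Steiner tree costs. Its *gain* is the resulting decrease of $\Phi$.

By Borchers and Du [18], the terminals of $K$ have a connected hypergraph of sets of this size, with total cost at most $(1+\varepsilon)c(K)$.

The tour of $K$ has fewer than $2/\varepsilon$ hops longer than $\varepsilon c(K)$. So at most $\lceil2/\varepsilon\rceil$ of these sets suffice to connect the terminals of $K$, when combined with the pairs at distance at most $\varepsilon c(K)$. They form the *main move* of $K$. Make each remaining set a move by itself.

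We claim that, for every $\mathcal B$, the gains of these moves sum to at least $\Phi(\mathcal B)-\varepsilon\,\mathrm{OPT}$.

Fix $\theta$, and consider the hypergraph that all these sets form on the $\theta$-clusters. In each component, choose a set $Z$ of clusters as follows.

- If the component has safe clusters, let $Z$ consist of them.
- Otherwise, if it contains a tree $K$ with $\varepsilon c(K)\le\theta$, let $Z$ consist of the clusters meeting $K$. The main move of $K$ turns them into one safe cluster, and so lowers $u_{\mathcal B}(\theta)$ by $|Z|$.
- Otherwise, let $Z$ be any one cluster.

Shrink $Z$ to one node. The remaining moves connect all other clusters of the component to it. Define the rank of a move as the number by which it alone reduces the number of components of the shrunken hypergraph.

Ranks are subadditive, so they sum to at least the number of clusters outside $Z$. Each move lowers $u_{\mathcal B}(\theta)$ by at least its rank.

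Thus the decreases sum to at least $u_{\mathcal B}(\theta)$, less one for each component of the third kind. Each such component contains a tree with $\theta<\varepsilon c(K)$. The loss therefore integrates to at most $\varepsilon\,\mathrm{OPT}$, proving the claim.

*4) Greedy selection.* Among moves of positive gain, repeatedly take one with the least ratio of cost to gain, as long as that ratio is at most 1. Each move merges components of $\mathcal B$, so there are at most $k$ iterations. Finish with the completion in part 1.

Put $\Psi=\Phi-\varepsilon\,\mathrm{OPT}$ and $L=(1+\varepsilon)\mathrm{OPT}$. Whenever $\Psi>L$, part 3 supplies a move of ratio at most $L/\Psi$. Each unit of potential below that threshold costs at most 1, whether it is removed by a move or paid for in the completion.

Initially $\Psi\le2L$. The total cost is therefore at most
$$\varepsilon\,\mathrm{OPT}+L+\int_L^{2L}\frac Lx\,dx\le(1+\ln2+3\varepsilon)\mathrm{OPT}.$$
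Rescaling $\varepsilon$ finishes the proof. ■

## VII. Conclusion

The primal-dual factor of 2 can be beaten for every forest problem satisfying (S1) and (S2). This includes the protection of fat trees of any depth when links can bypass terminals. For single-level quorums the ratio drops to $1+\ln2+\varepsilon$.

Two questions remain. The first is to obtain a substantial $\delta$ for many levels. The second concerns parity and balance constraints, such as point-to-point connection. Their safe sets are closed only under disjoint unions, so our signals do not apply to them.

## Appendix

### Proof of Theorem 1

(a) Suppose that (S2) fails for $X,A,A'$. Then $Y=X\cup(A'\setminus A)$ is unsafe, since otherwise $X\cup A'=Y\cup A'$ would be safe. The unsafe sets $X\cup A$ and $Y$ have a safe union and the safe difference $(X\cup A)\setminus Y=A$. This contradicts uncrossability.

(b) Condition (S1) is clear. Under the hypothesis of (S2), $X$ is itself a union of classes, so $X\cup A$ is safe.

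(c) Call the terminals of the highest level present in a set its *top*. The top of a nonempty union $A\cup A'$ contains the top of one of the two sets, at the same level. This gives (S1).

Condition (S2) is immediate if $A$ or $A'$ is empty. Otherwise let the top of $A$ be at least as high as that of $A'$. If $X$ has a terminal higher than all of $A$, then $X\cup A$ and $X\cup A\cup A'$ have the same top. If not, the top of $X\cup A$ contains the top of $A$. In both cases $X\cup A$ is safe.

For the fat tree problem with bypass, we show that $F$ is feasible exactly when it connects every non-root terminal $v$ to another terminal of the same or higher level.

For necessity, follow the backup path of $v$ to the next terminal. This portion uses no edge of $T$, because the edge to the parent of $v$ is forbidden and the children of $v$ are lower.

For sufficiency, use induction on depth. Let $F$ connect $v$ to such a terminal $u$. By bypass, the connecting path has no other terminal on it. Let $w$ be the lowest common ancestor of $u$ and $v$ in $T$, which is a proper ancestor of $v$.

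Go from $v$ to $u$ in $F$, and then up $T$ to $w$. If $w$ is not the root, continue along its backup path. That path avoids the tree path from $w$ to the root. It also avoids every terminal lower than $w$, and hence all tree edges between $w$ and $v$. The resulting walk contains a backup path for $v$.

The condition just proved says that the top of each component with a terminal is the root or has at least two terminals. This is a ranked quorum rule. ■

## References

[1] D. Xu, E. Anshelevich, and M. Chiang, "On survivable access network design: Complexity and algorithms," in *IEEE INFOCOM*, 2008.

[2] E. Anshelevich and A. Karagiozova, "Terminal backup, 3D matching, and covering cubic graphs," in *ACM STOC*, 2007.

[3] A. Agrawal, P. Klein, and R. Ravi, "When trees collide: An approximation algorithm for the generalized Steiner problem on networks," *SIAM J. Comput.*, vol. 24, 1995.

[4] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, 1995.

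[5] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani, "A primal-dual approximation algorithm for generalized Steiner network problems," *Combinatorica*, vol. 15, 1995.

[6] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi, "Breaking a long-standing barrier: 2−ε approximation for Steiner forest," in *IEEE FOCS*, 2025.

[7] A. Gupta and V. Traub, "Steiner forest: A simplified better-than-2 approximation," arXiv preprint, 2025.

[8] B. Couëtoux, "A 3/2 approximation for a constrained forest problem," in *ESA*, 2011.

[9] J. M. Davis and D. P. Williamson, "A dual-fitting 3/2-approximation algorithm for some minimum-cost graph problems," in *ESA*, 2012.

[10] A. Bernáth, Y. Kobayashi, and T. Matsuoka, "The generalized terminal backup problem," *SIAM J. Discrete Math.*, vol. 29, 2015.

[11] T. Fukunaga, "Approximating the generalized terminal backup problem via half-integral multiflow relaxation," *SIAM J. Discrete Math.*, vol. 30, 2016.

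[12] H. Hirai and M. Ikeda, "Node-connectivity terminal backup, separately-capacitated multiflow, and discrete convexity," arXiv:2008.10052.

[13] R. Bar-Yehuda and D. Rawitz, "On the equivalence between the primal-dual schema and the local ratio technique," *SIAM J. Discrete Math.*, vol. 19, 2005.

[14] "Rounding the bidirected cut relaxation for Steiner forest below two," arXiv:2612.47077.

[15] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, "Approximation via cost sharing: Simpler and better approximation algorithms for network design," *J. ACM*, vol. 54, 2007.

[16] M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. R. Schmidt, M. Schmidt, and J. Verschae, "A local-search algorithm for Steiner forest," in *ITCS*, 2018.

[17] A. Zelikovsky, "Better approximation bounds for the network and Euclidean Steiner tree problems," Tech. Rep. CS-96-06, University of Virginia, 1996.

[18] A. Borchers and D.-Z. Du, "The k-Steiner ratio in graphs," *SIAM J. Comput.*, vol. 26, 1997.

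[19] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha, "On the approximability of some network design problems," *ACM Trans. Algorithms*, vol. 4, 2008.

[20] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *ACM STOC*, 2003.

[21] S. E. Dreyfus and R. A. Wagner, "The Steiner problem in graphs," *Networks*, vol. 1, 1971.
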